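# Completable Polynomials: Hilbert's Fourteenth Problem for Low-Rank Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known entries of a generic low-rank matrix can determine a polynomial in the missing entries without determining those entries. We study the algebra of all polynomials determined in this way and ask whether it is finitely generated. This holds for all masks in rank one and in no higher rank. In rank at least three, finite generation characterizes completability: a mask is uniquely completable if and only if its algebra stays finitely generated whenever rows and columns with $r$ known entries are appended, where $r$ is the rank. The analogous statement holds for finite completability. In rank two, finite generation fails already for masks with two completions, but holds for all 2-degenerate masks.

## 1. Introduction

### 1.1 Partial Completion

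A partially observed matrix of rank $r$ may be impossible to reconstruct, while parts of it are still determined. Király, Theran, Tomioka and Uno [5] call the recovery of these parts *partial completion*. They show that, for a generic true matrix, the entries determined up to finite choice depend only on the mask of observed positions. These entries form the *completable closure* of the mask. Completability has also been studied through rigidity theory [3, 9], tropical geometry [1] and Plücker coordinates [10].

Entries are only the linear functions of the matrix. The polynomials determined by the observations form a graded algebra, and the completable closure describes its part of degree one. As we will see, the algebra can need further generators. One may ask whether finitely many always suffice. To our knowledge, this algebra has not been studied before.

The question is an instance of Hilbert's fourteenth problem, on the intersection of a polynomial ring with a subfield. Nagata [8] solved the general problem in the negative. His examples are Cox rings of blow-ups of projective space, and we use them in the form given by Mukai [7]. The closest earlier result is due to Kuroda [6]. It concerns proper subfields of $\mathbb C(x_1,\dots,x_n)$ that are generated by polynomials and have transcendence degree at least two. Each of them becomes a counterexample after adjoining a variable and applying a suitable birational automorphism. Our main theorem has a similar shape, but the fields must remain generated by matrix entries. Kuroda's automorphisms do not respect this condition, and our positive results in ranks one and two show that it changes the answer.

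### 1.2 Results

The contributions of this paper are as follows.

- In section 2.1, we introduce the algebras of uniquely and of finitely completable polynomials and state the main theorem. For $r\ge3$, each kind of completability is equivalent to finite generation of the corresponding algebra for all extensions of the mask. For every $r\ge 2$, the first algebra fails to be finitely generated for some two-to-one mask with the minimum number of entries.
- In sections 2.2 to 2.4, we prove the main theorem. Starting from a mask with ambiguous completion, we construct an explicit extension whose algebra leads to a Nagata ring.
- In section 2.5, we prove finite generation for all masks in rank one and for all 2-degenerate masks in rank two. Hence both rank hypotheses of the main theorem are sharp.

## 2. Theory of Completable Polynomials

### 2.1 What is a Completable Polynomial?

Let $m,n\ge r$, and let $X=\mathcal M(m\times n,r)$ be the variety of complex $(m\times n)$-matrices of rank at most $r$. We write $A=UV^\top$, so that $A_{ij}=u_i\cdot v_j$ with $u_i,v_j\in\mathbb C^r$. Then $\mathbb C[X]$ is the ring of $\mathrm{GL}_r$-invariants in the polynomial ring $S=\mathbb C[U,V]$.

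A *mask* $M$ is a set of known positions, and the masking $\Omega$ is the projection of $X$ to these positions. As in [5], $\#\Omega$ and $\dim\Omega$ denote the cardinality and dimension of the generic fiber. The mask is *uniquely completable* if $\#\Omega=1$, and *finitely completable* if $\#\Omega<\infty$.

**Definition 2.1.1.** Let $K_M\subseteq\operatorname{Frac}S$ be the field generated over $\mathbb C$ by the known entries, and let $\overline K_M$ be its algebraic closure in $\operatorname{Frac}S$. The algebras of *uniquely* and of *finitely completable polynomials* are
$$R(M)=S\cap K_M,\qquad \overline R(M)=S\cap\overline K_M .$$

Both lie in $\mathbb C[X]$, since $\mathrm{GL}_r$ is connected. They consist of the polynomials that take one value, respectively finitely many values, on the completions of $\Omega(A)$ for generic $A$. Scaling a row or column preserves $K_M$, so both algebras are graded by the degrees in each row and column. In particular, the linear part of $\overline R(M)$ is spanned by the completable closure.

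**Example 2.1.2.** Let $r=3$ and
$$M=\begin{pmatrix}1&1&1&1&1&0&0\\1&1&1&1&1&0&0\\1&1&1&0&0&1&0\\1&1&1&0&0&1&0\\0&0&0&1&1&1&1\\0&0&0&1&1&1&1\\0&0&0&1&1&1&1\end{pmatrix}.$$
The signed maximal minors $c_1,\dots,c_4$ of the upper left $(4\times3)$-block give a vector
$$w=c_1u_1+c_2u_2=-c_3u_3-c_4u_4.$$
Thus $w\cdot v_j\in K_M$ for $j=4,5,6$. The last three rows express $v_7$ as a $K_M$-linear combination of $v_4,v_5,v_6$. Hence
$$f=w\cdot v_7=c_1A_{17}+c_2A_{27}\in R(M).$$
On the other hand, we can move $v_4$ orthogonally to $u_1,u_2$, or $v_6$ orthogonally to $u_3,u_4$, and adjust $v_7,u_5,u_6,u_7$ to preserve the known entries. So none of $A_{17},\dots,A_{47}$ is finitely completable. As $f$ has degree one in column 7 and degree zero in rows 5, 6, 7, it is not a polynomial in the completable entries.

**Question 2.1.3.** *Are $R(M)$ and $\overline R(M)$ finitely generated?*

The answer involves the simplest operation on masks, known in rigidity theory as 0-extension [3].

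**Definition 2.1.4.** An *extension* of $M$ is a mask $M'$ obtained by repeatedly appending a row or a column with exactly $r$ known entries.

The new known entries $t$ are algebraically independent over $\operatorname{Frac}S$, and they generate the new fraction field over it. Therefore $K_{M'}=K_M(t)$ and $\overline K_{M'}=\overline K_M(t)$, and extensions change neither $\#\Omega$ nor $\dim\Omega$.

**Theorem 2.1.5.** *Let $M$ be a mask.*

(i) *If $r\ge2$ and $M$ is finitely but not uniquely completable, then $R(M')$ is not finitely generated for some extension $M'$.*

(ii) *If $r\ge3$ and $M$ is not finitely completable, then there is an extension $M'$ for which neither $R(M')$ nor $\overline R(M')$ is finitely generated.*

For such $M'$ there are completable polynomials of arbitrarily high degree that are not polynomials in those of lower degree. The proof is given in section 2.4. We first note two consequences.

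**Corollary 2.1.6.** *Let $r\ge3$. A mask is uniquely completable if and only if $R(M')$ is finitely generated for all its extensions $M'$. It is finitely completable if and only if $\overline R(M')$ is finitely generated for all its extensions $M'$.*

*Proof.* If the mask is completable in the respective sense, so is $M'$, and the algebra is the whole determinantal ring. The converses are Theorem 2.1.5. □

**Corollary 2.1.7.** *For every $r\ge2$ there is an $(m\times n)$-mask $M$ with $r(m+n-r)$ entries and $\#\Omega=2$ for which $R(M)$ is not finitely generated. For every $r\ge3$ there is a mask $M$ with $\dim\Omega=1$ for which $\overline R(M)$ is not finitely generated.*

*Proof.* The $(4\times4)$-mask with unknown diagonal is two-to-one in rank two [5, Example 2.3.12]. Adding $r-2$ full rows and columns gives a two-to-one mask in rank $r$, by taking the Schur complement. It has the stated number of entries, as do its extensions. Apply Theorem 2.1.5 (i). For the second statement, apply (ii) to the $(r\times r)$-mask with one unknown entry. □

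### 2.2 A Model Algebra

We use the following theorem of Mukai [7], see also [2, Theorem 1.3].

**Theorem 2.2.1.** *Let $\mathfrak p_1,\dots,\mathfrak p_q$ be the homogeneous ideals of $q>s+1$ very general points of $\mathbb P^s$. If $\frac12+\frac1{s+1}+\frac1{q-s-1}\le1$, then the Cox ring of the blow-up at these points,*
$$\bigoplus_{\nu\in\mathbb Z^q}\Big(\bigcap_e\mathfrak p_e^{\nu_e}\Big)x^{-\nu},$$
*is not finitely generated.*

Non-positive powers of an ideal denote the unit ideal. Finite generation is unaffected by extending the ground field. So the theorem applies, over any field of characteristic zero, to points whose affine coordinates are algebraically independent over $\mathbb Q$.

**Notations 2.2.2.** Let $k$ be a field of characteristic zero, and let $s\ge2$, $d=2s$, $N=3s+8$. Let $a$ be a $(d\times s)$-matrix of indeterminates, and let $x_1,\dots,x_N$ be further indeterminates. Fix row vectors $\mu_1,\dots,\mu_N\in k^d$ whose entries are algebraically independent over $\mathbb Q$. Put
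$$\eta_e=\frac{\mu_ea}{x_e},\qquad B_e=k[a,x_e,\eta_e]\big[x_{e'}^{\pm1}:e'\ne e\big],\qquad \mathcal N=\bigcap_{e=1}^NB_e .$$
Let $\mathcal O$ be the local ring of $k[a]$ at $a=0$.

Note that $B_e$ is a polynomial ring with some variables inverted. Its prime divisor $x_e=0$ consists of the points with $\mu_ea=0$, arbitrary $\eta_e$, and arbitrary non-zero $x_{e'}$.

**Proposition 2.2.3.** *The $\mathcal O$-algebra $\mathcal O\otimes_{k[a]}\mathcal N$ is not finitely generated.*

*Proof.* Suppose it is. Choose generators in $\mathcal N$ that are homogeneous in $a$, and let $\mathcal N_0$ be the $k[a]$-algebra they generate. The graded module $\mathcal N/\mathcal N_0$ vanishes after localizing at the origin, so it is zero. Hence $\mathcal N$ is finitely generated. We show that one of its localizations contradicts Theorem 2.2.1.

After a change of basis, $\mu_1,\dots,\mu_d$ are the unit vectors, and the other $\mu_e$ still have independent entries. The rows of $a$ are then $x_i\eta_i$, and
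$$\sum_{i\le d}\mu_{d+1,i}\,x_i\eta_i=x_{d+1}\eta_{d+1}.\tag{1}$$
For general values of $\eta_1,\dots,\eta_{d+1}$, this system has a solution with all $x_i\neq0$. So the entries of these vectors are algebraically independent over $k$. Let $k'$ be the field they generate. Then $k'[x_1,\dots,x_{d+1}]$ is the coordinate ring of the $(s+1)$-dimensional solution space $\Lambda$ of (1). Any $s$ of the $\eta_i$ are linearly independent, so every non-zero point of $\Lambda$ has at least $s+1$ non-zero coordinates. In particular, the $2s+1$ forms $x_i$ are non-zero and pairwise non-proportional on $\Lambda$.

Now invert all non-zero polynomials in $\eta_1,\dots,\eta_{d+1}$. The ring $B_e$ becomes
$$B_e'=k'[\Lambda][x_e,\eta_e]\big[x_{e'}^{\pm1}:e'\ne e\big],$$
and $\mathcal N$ becomes $\bigcap_eB'_e$. The first $d+1$ of these rings intersect in $k'[\Lambda][x_e^{\pm1}:e>d+1]$. For $e>d+1$, let $\mathfrak p_e\subset k'[\Lambda]$ be generated by the $s$ linear forms $\mu_ea$. An element of this Laurent ring lies in $B_e'$ exactly when each coefficient of $x^{-\nu}$ lies in $\mathfrak p_e^{\nu_e}$ after inverting $x_1\cdots x_{d+1}$.

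To identify $\mathfrak p_e$, consider
$$\Big\{(\mu,[x])\in\mathbb A^d\times\mathbb P(\Lambda)\;:\;\sum_{i\le d}\mu_ix_i\eta_i=0\Big\}.$$
This is a vector bundle of rank $s$ over $\mathbb P(\Lambda)\cong\mathbb P^s$, so it is irreducible of dimension $d$. Its projection to $\mathbb A^d$ is surjective with linear fibers, hence birational. Therefore the $\mathfrak p_e$ are the ideals of $N-d-1=s+7$ independent generic points of $\mathbb P^s$. Their powers are primary, and they contain none of $x_1,\dots,x_{d+1}$, so inverting these forms does not change the conditions on the coefficients. Thus $\bigcap_eB_e'$ is the ring in Theorem 2.2.1 with $q=s+7$. Since $\frac12+\frac1{s+1}+\frac16\le1$, it is not finitely generated. □

### 2.3 Operations on Masks

#### 2.3.1 Constants and Variables

While building an extension $M'$, with polynomial ring $S'$, we declare each new known entry to be a *constant* or a *variable*. All known entries of $M$ are constants. Let $F$ be the field generated by the constants, let $k$ be an algebraic closure of $F$, and let $z$ denote the variables. Let $T$ be the variety over $k$ of all $(U,V)$ whose constant entries take their values in $k$. As a geometric generic fiber in characteristic zero, $T$ is smooth, though possibly disconnected.

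**Lemma 2.3.1.** *If $R(M')$ is finitely generated, so is the $k$-algebra $k[T]\cap k(z)$. If $\overline R(M')$ is finitely generated, so is $k[T_0]\cap k(z)$ for each component $T_0$ of $T$.*

*Proof.* In $R(M')=S'\cap F(z)$, invert the non-zero polynomials in the constants, then tensor with $k$ over $F$. Both operations preserve intersections and finite generation.

For the second claim, let $F'$ be the algebraic closure of $F$ in $\operatorname{Frac}S'$. It lies in the localization of $S'$ by normality, and $\overline K_{M'}=F'(z)$. Components of $T$ correspond to $F$-embeddings $F'\to k$. Tensor over $F'$ instead of $F$. □

Since $F'$ is generated by $\overline K_M$ and the new constants, the components correspond bijectively at all stages of an extension.

Every construction begins by choosing a set $I_0$ of $r$ rows and appending a set $J_0$ of $r$ columns with constant entries in these rows. Then $V_{J_0}$ is invertible on $T$. We replace $T$ by its slice $V_{J_0}=\mathrm{id}$, which only removes a direct factor $\mathrm{GL}_r$.

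#### 2.3.2 Frames, Combinations and Probes

We use three kinds of extension. Below, $W$ is the $(r\times r)$-matrix formed by $r$ row vectors $w_1,\dots,w_r$.

*Frame.* Given a set $J$ of $r$ columns, append $r$ rows with constant entries in $J$. This restricts the variety to $\det V_J\neq0$.

*Combination.* Append $r$ columns with a constant block $P$ in the rows of $W$. Then append one row with constant entries $c$ in these columns. This restricts the variety to $\det W\ne0$. The new row is $cP^{-1}W$, and the entries of $cP^{-1}$ are algebraically independent over the earlier constants.

*Probe.* Append $r$ columns with a known block $P$ in the rows of $W$, and frame them. The lower right entry of $P$ is a variable, and its other entries are constants. Let $x$ be the Schur complement of the upper left block of size $r-1$. It differs from the variable by a constant. Let $\lambda=(\lambda_1,\dots,\lambda_{r-1},1)$ annihilate the first $r-1$ columns of $P$. All $\lambda_i$ are non-zero. The new columns form an invertible matrix $g$ with $W=Pg^{-1}$. By block elimination, $g$ is determined by the last row $\theta$ of $g^{-1}$, which is subject only to
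$$\lambda W=x\theta,\qquad\det(w_1,\dots,w_{r-1},\theta)\ne0.\tag{2}$$

Given rows $u_1,\dots,u_d$ with $d\geq r$, put $w_{r-1}=u_{r-1}$. For $i=r,\dots,d$, let $w_i$ be a combination of $u_1,\dots,u_{r-2},w_{i-1},u_i$. We call $w_d$ a *mixture* of the given rows. It is a linear combination of them whose coefficients are algebraically independent over the earlier constants.

**Definition 2.3.2.** Let $u$ be the matrix formed by $d>r$ rows. The *standard extension* at $u$ consists of $N$ probes, each applied to $r$ separately constructed mixtures of these rows.

Every $r$-tuple that is combined or probed here has the form $Cu$, with a constant $(r\times d)$-matrix $C$ of rank $r$. We call these the *test matrices*, and write $C_e$ for that of the $e$-th probe. For this probe, equation (2) reads
$$\mu_eu=x_e\theta_e,\qquad\text{where }\mu_e=\lambda C_e.$$
The entries of all the $\mu_e$ are algebraically independent over the earlier constants. If $x_e\ne0$, the inequality in (2) says $\det(C_eu)\ne0$. We need two further properties.

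(a) If $C\ne C_e$, then $\mu_e$ is not in the row space of $C$. Indeed, $d>r$, and at least one of the $r\ge2$ mixtures in the $e$-th probe is built independently of $C$.

(b) Each $C_e$ has algebraically independent entries. The rows of every other test matrix include the unit vectors $\varepsilon_1,\dots,\varepsilon_{r-2}$ and some $\varepsilon_i$ with $i\ge r$.

### 2.4 Failure of Finite Generation

We first give conditions under which the standard extension produces the model algebra.

**Lemma 2.4.1.** *Let $2\le s\le r$, $d=2s>r$ and $N=3s+8$. Let $Z$ be the variety of an extension, or one of its components. Suppose that the variables form, after an affine change over $k$, a $(d\times s)$-matrix $a$. Let $T\to Z$ come from the standard extension at $d$ rows $u$. Assume:*

(A) *On each component of $Z$, the first $s$ columns of $u$ equal $a+D$ for a constant matrix $D$. Either $D=0$, or $\mu_eD\neq0$ for all $e$.*

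(B) *In a Zariski neighborhood of $0$, outside a closed set of codimension at least two, every $a$ lifts to a point of $Z$ with $\det(Cu)\ne0$ for all test matrices $C$.*

(C) *For each $e$, a general $a$ with $\mu_ea=0$ lifts to a point of a component with $D=0$ at which $\mu_eu=0$, the first $r-1$ rows of $C_eu$ are independent, and $\det(Cu)\ne0$ for all $C\ne C_e$.*

*Then $\mathcal R=k[T]\cap k(a,x)$ is not finitely generated.*

*Proof.* By Proposition 2.2.3, it suffices to prove $\mathcal O\otimes\mathcal R=\mathcal O\otimes\mathcal N$.

Let $f\in\mathcal N$. On a component with $D=0$, the vector $\eta_e$ consists of the first $s$ coordinates of $\theta_e$, so it is regular. Since $f$ lies in every $B_e$, it is regular there wherever at most one $x_e$ vanishes. Up to units, the $x_e$ are the determinants of distinct $r$-tuples of rows, and these are distinct primes of $S'$. So two of them vanish together only in codimension at least two, and $f$ is regular on the whole component.

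On a component with $D\ne0$, choose a coordinate $h_e(a)$ of $\mu_e(a+D)$ with $h_e(0)\ne0$. Then $h_e/x_e$ is regular on that component. Multiplying $f$ by sufficiently high powers of all these polynomials gives an element of $\mathcal R$. Hence $f\in\mathcal O\otimes\mathcal R$.

Conversely, let $f\in\mathcal R$, and write $f=G_1/G_2$ in lowest terms in $k[a,x]$. Suppose that $G_2$ has a prime factor $\pi$ that is neither some $x_e$ nor a polynomial in $a$ with $\pi(0)\ne0$. A general zero of $\pi$ has all $x_e\neq0$, and (B) applies to its $a$-coordinate. It therefore lifts to $T$, with $\theta_e=\mu_eu/x_e$. Then $G_1=fG_2$ vanishes at this zero, so $\pi$ divides $G_1$, a contradiction. Thus $hf\in k[a,x^{\pm1}]$ for some $h\in k[a]$ with $h(0)\ne0$.

Fix $e$, and write $hf=G/x_e^\nu$ with $G\in B_e$ and $\nu\ge0$ minimal. By (C) and (2), a general point of the divisor $x_e=0$ of $\operatorname{Spec}B_e$ lifts to a component of $T$ with $D=0$. If $\nu>0$, then $G$ vanishes at that point. So $x_e$ divides $G$ in $B_e$, contradicting minimality. Hence $hf\in B_e$ for all $e$, that is, $hf\in\mathcal N$. □

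*Proof of Theorem 2.1.5.* By Lemma 2.3.1, it suffices to construct rows satisfying (A), (B) and (C).

(i) Take $s=r$. One completion will supply (C), and a second one will be needed for (B).

After appending $J_0$, the variety is a finite set $Y$ of $\#\Omega\geq2$ points. All $(r\times r)$-minors of $U$ are non-zero at each of them. Fix $y_0\in Y$, and let $\kappa$ be a mixture of all rows of $M$.

We claim that $\kappa(y)$ and $\kappa(y_0)$ are linearly independent for $y\ne y_0$. Otherwise $\gamma U(y)$ and $\gamma U(y_0)$ are dependent for generic $\gamma$, hence for all $\gamma$. Both matrices have rank $r\ge2$, so they are proportional. They agree in the rows $I_0$, so they are equal. Every column has at least $r$ known entries by finite completability, so $V(y)=V(y_0)$ as well. This proves the claim.

For $i=1,\dots,d$, append $r-1$ rows known in the columns $J_0$. Of these, $r-2$ are constant and form a matrix $b_i$, and the last is a row $z_i$ of variables. Let $u_i$ be a combination of $\kappa$ and these rows, and let $\alpha_i\neq0$ be the coefficient of $\kappa$. Define $a$ to be the value of $u$ on the component over $y_0$. This is an affine change of the variables $z_i$. The component of $Z$ over $y$ is the open subset of $a$-space where all the affine-linear functions
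$$h_{i,y}=\det(\kappa(y),b_i,z_i)$$
are non-zero. On it,
$$u=a+D_y,\qquad D_y=\alpha\,\big(\kappa(y)-\kappa(y_0)\big),$$
where $\alpha$ is the column vector of the $\alpha_i$. Since $\mu_e\alpha\ne0$, condition (A) holds.

For (B), fix $y_1\ne y_0$. The values of $a$ that have no suitable lift over $y$ form the hypersurfaces $h_{i,y}=0$ and $\det(Ca+CD_y)=0$. It suffices to show that none of these is shared by $y_0$ and $y_1$. The functions $h_{i,y_0}$ and $h_{i,y_1}$ are not proportional, since $\kappa(y_0)$, $\kappa(y_1)$ and the rows of $b_i$ span $k^r$. Different indices $i$ involve different variables. The determinants are irreducible of degree $r\ge2$. They are homogeneous in $a$ for $y_0$, and inhomogeneous for $y_1$, because $C\alpha\ne0$ by (b). This proves (B).

For (C), work over $y_0$, where $u=a$. By (a), the matrix $Ca$ takes arbitrary values on the subspace $\mu_ea=0$ whenever $C\ne C_e$. The same holds for each row of $a$ and for the first $r-1$ rows of $C_ea$. So each required open condition holds at a general point of this subspace.

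(ii) Take $s=r-1$. Since $r\ge3$, we have $s\geq2$ and $d=2r-2>r$.

Choose an entry $A_{ij}$ outside the completable closure, and choose $I_0\ni i$. In the slice, $v_j$ is obtained from the entries of column $j$ in the rows $I_0$ by an invertible constant matrix. So one of its coordinates is transcendental over the constants. After reordering $J_0$, write $v_j=(v',\tau)$ with $\tau$ transcendental. Let $J_1$ be $J_0$ with its last column replaced by $j$, and frame $J_1$. On the resulting variety $Y$, the function $\tau$ is nowhere zero and is non-constant on every component.

Append a row $u_1$ known in $J_1$, and rows $u_2,\dots,u_d$ known in $J_0$. Their entries in the $r-1$ common columns are the variables $a$, and their remaining entries are constants $b_1,\dots,b_d$. Then
$$u_1=(a_1,\zeta),\quad\zeta=\frac{b_1-a_1\cdot v'}{\tau},\qquad u_l=(a_l,b_l)\quad(l\ge2).$$
Condition (A) holds with $D=0$ on all components. We verify (B) and (C) over an arbitrary single component $Y_0$ of $Y$, which proves the statement for both algebras.

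The map $(y,a)\mapsto(\zeta,a)$ is smooth at $(y,0)$ whenever $d\tau\ne0$ at $y\in Y_0$. So its image contains an open set $\mathcal U$ meeting the line $a=0$. We may take $\mathcal U$ to be defined over the algebraic closure $k_0$ of the constants introduced so far. With $b=(0,b_2,\dots,b_d)^\top$, we have
$$\det(Cu)=\det\big(Ca\,\big|\,\zeta\,C\varepsilon_1^\top+Cb\big).\tag{3}$$
By (b) and $r\ge3$, the vectors $C\varepsilon_1^\top$ and $Cb$ are linearly independent. Hence (3) vanishes identically in $\zeta$ only if, in a suitable basis, two distinct maximal minors of $Ca$ vanish. This is a condition of codimension two. For every other $a$ in the projection of $\mathcal U$, a general $\zeta$ gives the lift required in (B).

For (C), put $\zeta_e=-\mu_eb/\mu_{e,1}$. It is transcendental over $k_0$, so $(\zeta_e,0)\in\mathcal U$. Hence $(\zeta_e,a)\in\mathcal U$ for general $a$ with $\mu_ea=0$, and $\mu_eu=0$ at any lift of this point. For $C\neq C_e$, the last column in (3) is non-zero and $Ca$ is general by (a), so $\det(Cu)\neq0$. Finally, the first $r-1$ rows of $C_ea$ form a general square matrix, so those of $C_eu$ are independent. □

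**Remark 2.4.2.** For the $(4\times4)$-mask with unknown diagonal in rank two, the construction gives an explicit counterexample of size $127\times216$. The underlying variety is the projective plane blown up at nine points.

### 2.5 Finite Generation in Low Rank

**Proposition 2.5.1.** *In rank one, $R(M)=\overline R(M)$ is generated by the completable entries.*

*Proof.* For each connected component of the bipartite graph of $M$, multiply its $u_i$ by a scalar and its $v_j$ by the inverse scalar. This torus fixes $K_M$. Being connected, it also fixes $\overline K_M$. Its invariant ring is generated by the products $u_iv_j$ within one component. Each of these lies in $K_M$, as an alternating product of known entries along a path. □

We now regard rows and columns as vertices of two colors. A mask is *$r$-degenerate* if its vertices can be ordered so that each has at most $r$ known entries with earlier ones. The masks with $\dim\Omega=1$ constructed in Corollary 2.1.7 are $r$-degenerate, so the following theorem fails in every rank $r\ge3$.

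**Theorem 2.5.2.** *In rank two, $R(M)=\overline R(M)$ is finitely generated for every 2-degenerate mask $M$.*

In particular, Theorem 2.1.5 (ii) is false for $r=2$. The proof is by induction on a larger algebra and uses two lemmata.

After a linear change of the column vectors, the entries are the determinants $[u_i\,v_j]$. We allow fewer than two vertices of a color. Each field $K=K_M$ below is algebraically closed in $\operatorname{Frac}S$, since every step adjoins indeterminates over the previous fraction field.

**Definition 2.5.3.** A prime $\pi\in S$ is *visible* if $\operatorname{ord}_\pi$ is non-trivial on $K^*$. Let $H\supseteq K^*$ be the group generated by $\mathbb C^*$ and the visible primes. Put
$$\mathcal G(M)=\bigoplus_{\chi\in H/K^*}S_\chi,\qquad S_\chi=S\cap(\chi\cup\{0\}).$$
Let $v,v'$ be vertices of the same color such that $\delta=[v\,v']$ is not visible. To *glue a block* at $v,v'$ is to append vertices $z_1,\dots,z_q$, at least two of them of the other color, and to make all entries among $v,v',z_1,\dots,z_q$ known.

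The algebra $R(M)$ is the degree zero part of $\mathcal G(M)$, so it is finitely generated whenever $\mathcal G(M)$ is. Appending a vertex with at most one known entry leaves $\mathcal G$ unchanged or adjoins one variable to it. This step makes no further determinant of two equally colored vertices visible.

**Lemma 2.5.4.** *Gluing a block preserves finite generation of $\mathcal G$.*

*Proof.* Let $M',S',K'$ denote the new mask, ring and field. Put $p_i=[z_i\,v]$ and $p_i'=[z_i\,v']$, so that $S'[1/\delta]=S[1/\delta][p,p']$ is a polynomial ring. Then $K'=K(t)$, where $t$ consists of $p_i/\delta,\,p_i'/\delta$ for the $z_i$ colored like $v$, and of $p_i,p_i'$ for the others.

For an old prime $\pi\ne\delta$, the order of a polynomial in $t$ is the minimum order of its coefficients, so the visibility of $\pi$ is unchanged. The prime $\delta$ divides a known minor and becomes visible. Irreducible elements of $K[t]$ stay irreducible over $\operatorname{Frac}S$. Up to factors in $H\delta^{\mathbb Z}$, they are therefore the remaining visible primes. So the new grading group is $H/K^*\times\delta^{\mathbb Z}$. Separating the degrees in the $z_i$, we obtain
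$$\mathcal G(M')\cong\bigoplus_{\chi\in H/K^*}\ \bigoplus_{\nu\in\mathbb Z}\big\{G/\delta^\nu\in S'\;:\;G\in S_\chi[p,p']\big\}.$$

The group $\mathrm{GL}_q$ acts rationally on this algebra by linear substitutions of the $z_i$. By complete reducibility, it suffices to show that the highest weight vectors lie in a finitely generated subalgebra. Indeed, the finite-dimensional modules generated by its generators then generate everything.

The highest weight vectors of $\mathbb C[p,p']$ are binary forms in $p_1,p_1'$ times powers of $p_1p_2'-p_2p_1'=\delta[z_1\,z_2]$. So we must consider the elements
$$[z_1\,z_2]^j\,f(p_1,p_1')/\delta^\nu,\qquad\nu\le\operatorname{ord}_\delta f(p_1,p_1'),\tag{4}$$
where $f$ is a binary form with coefficients in some $S_\chi$.

The valuation $\operatorname{ord}_\delta$ is trivial on $H$. The elements of $K[p_1,p_1']$ of positive order form a homogeneous prime ideal that does not contain $p_1$. If this ideal is zero, the elements (4) are generated by $\mathcal G(M)$, $\delta$, $p_1$, $p_1'$ and $[z_1\,z_2]$. Otherwise it is generated by an irreducible form $g$, of some order $c>0$. Multiply $g$ by an element of $H$ so that its coefficients are coprime elements of $S$. If $f=g^lh$ with $l$ maximal, then $f$ has order $cl$, and $h$ has coefficients in $S$ by Gauss's lemma. So the single further generator $g(p_1,p_1')/\delta^c$ suffices. □

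**Lemma 2.5.5.** *Glue a block at $v,v'$. Let $z$ be a new vertex and $y\ne v,v'$ an old one, and suppose that $[y\,z]$ is visible. Then $y$ and $v$ have different colors, and $[y\,v],[y\,v']\in K$.*

*Proof.* The product $\delta[y\,z]$ is a linear form in $[z\,v]$ and $[z\,v']$, with coefficients $\pm[y\,v']$ and $\pm[y\,v]$. By the description of visible primes above, $\rho=[y\,v]/[y\,v']$ lies in $K$.

Take a tangent vector to a fiber of the old masking, at a general $(U,V)$. Adding a tangent vector to the $\mathrm{GL}_2$-orbit, we may assume $\dot v=\dot v'=0$. Then $\dot\rho=0$ says $[\dot y\,y]=0$.

We use the familiar freedom of transforming the two sides of a bipartite framework separately, compare [4]. For $g\in\mathrm{SL}_2$ near the identity, apply $g$ to the velocities of the vertices colored like $v$, and to the positions of the others. The equations $[\dot u_i\,v_j]+[u_i\,\dot v_j]=0$ are preserved, so we obtain a tangent vector to another general fiber. Depending on the color of $y$, it follows that $[g\dot y\;y]=0$ or $[\dot y\;gy]=0$ for all such $g$. Hence $\dot y=0$.

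So every $\mathrm{GL}_2$-invariant rational function of $y,v,v'$ is locally constant on general fibers, and therefore lies in $K$. If $y$ and $v$ had the same color, this would apply to $[y\,v]/\delta$, and $\delta$ would have been visible. So the colors differ, and it applies to the two entries. □

*Proof of Theorem 2.5.2.* Call a mask *block-built* if it arises from the empty mask by gluing blocks and by appending vertices with at most one known entry. By Lemma 2.5.4, its algebra $R$ is finitely generated.

We claim that there is a block-built mask $M^+$, on a superset of the vertices of $M$, such that $K_{M^+}=K_M(t)$ with $t$ algebraically independent over the fraction field of $M$. Given this, $R(M)$ is the part of $R(M^+)$ of degree zero in the extra vertices. It is then a quotient of $R(M^+)$, and the theorem follows.

We prove the claim by induction, appending a vertex $y$ to $M$. If $y$ has at most one known entry, append it to $M^+$ in the same way. Otherwise, let $z,z'$ be its two neighbors. If $[z\,z']$ is not visible for $M^+$, glue a block at $z,z'$ whose new vertices are $y$ and one more vertex of the same color.

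If $[z\,z']$ is visible, consider the gluing step at which it became so. By Lemma 2.5.5, each of $z,z'$ either belongs to that block, or has both its entries with the gluing pair in the field. In either case, over the field obtained at that step, $z$ and $z'$ span the same space as the vertices of their color in the block. So making $y$ a further vertex of that block generates the same field as adjoining $[y\,z]$ and $[y\,z']$. Adjoining these two entries does not affect the visibility of old primes other than $[z\,z']$. Thus all later gluing steps remain admissible, and the modified mask is block-built. □

## 3. Conclusion

The completable closure of a mask is the linear part of an algebra that can be much larger. From rank two on, this algebra need not have finitely many generators. From rank three on, any ambiguity in the completion leads to this failure after appending rows and columns that leave the number of completions unchanged.

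Two questions remain open.

- **Finite completion in rank two.** The algebra $\overline R(M)$ is finitely generated for finitely completable masks and for 2-degenerate masks. We do not know whether this holds for all masks in rank two.
- **Small masks.** We have not tried to minimize the constructions. It would be of interest to find the smallest mask for which $R(M)$ is not finitely generated.
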